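# A Nyquist-type threshold for composing conformant controllers with linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformance with precision $(\tau,\varepsilon)$ lets an implementation deviate from its model by $\tau$ in time and $\varepsilon$ in value, and lets it reorder nearby outputs. We determine how large $\tau$ can be before no causal controller remains useful under all its conformant implementations. The plant is linear, time-invariant, controllable and observable. "Useful" means that the loop has a strictly smaller exponential rate than the uncontrolled plant.

For a single-input plant of any order, let $\lambda$ be the rightmost eigenvalue with the largest imaginary part $\Omega$. If $\Omega=0$, there is no limit on $\tau$. Otherwise the threshold is the unique $\theta<\pi/\Omega$ such that $1-e^{-\lambda s}+e^{-\lambda\theta}=0$ for some $0<s<\theta$. For order-preserving (Skorokhod) conformance it is $\pi/\Omega$. When $\lambda=i\Omega$, we get $\theta=2\pi/(3\Omega)$, and this is the exact limit for keeping all implemented loops conformant to a bounded nominal loop. We also give a variational formula for the threshold with several inputs, and show that there is no threshold when the plant is replaced instead of the controller.

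## I. Introduction

In model-based design, a controller is verified as a model and then replaced by an implementation whose outputs differ in value and in timing. Conformance measures both differences, and allows temporal-logic properties to be carried from one system to the other [2], [3]. Those properties usually concern the closed loop, while the component that is tested is the controller alone.

Abbas and Fainekos [1] therefore asked whether replacing a component of a feedback loop by a conformant one yields a conformant loop. They gave a sufficient small-gain condition in terms of simulation functions, and noted that it is hard to check. When a sufficient condition fails, the designer cannot tell whether to blame the analysis, the controller, or the precision $\tau$.

This paper isolates the last cause. Given a linear plant, for which $\tau$ is there *any* controller all of whose conformant implementations work? We allow every causal controller, including nonlinear, hybrid and adaptive ones.

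The answer is simplest for a single-input plant whose rightmost eigenvalues lie on the imaginary axis, such as an undamped flexible structure. The threshold is then **one third of the period of the fastest undamped mode**. If implementations must preserve the order of their outputs, it is **one half of that period**. The order of the plant, its zeros, its other modes and its Jordan structure play no role.

This follows from a theorem about all controllable and observable single-input plants, which locates the precision at which feedback can no longer improve the exponential rate. For stable plants, that is the limit of active damping. For exponentially unstable plants, it is the limit for reducing the growth rate, and only an upper bound on the limit for stabilization.

Section II states the problem. Section III reduces it to an open-loop property of the modes of the plant. Section IV computes the thresholds and derives the consequences for closed-loop conformance.

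**Notation.** We write $|\cdot|$ for the Euclidean norm and $a^+=\max(a,0)$. The letter $c$ denotes constants that may change between occurrences. A *step function* is right-continuous and piecewise constant, with finitely many jumps on bounded intervals. A *trigonometric polynomial* is a real-valued finite sum $\sum_j a_je^{i\omega_jt}$ with arbitrary real frequencies $\omega_j$.

## II. Conformance of Controllers

### A. Signals and conformance

A *signal* is a function $\mathbb R\to\mathbb R^k$ that is right-continuous, has left limits, and vanishes on $(-\infty,0)$. A *controller* is a map $K$ from signals to signals such that $(Ky)(t)$ depends only on $y$ restricted to $(-\infty,t]$.

**Definition 1 (Conformance).** Signals $u,v$ are *$(\tau,\varepsilon)$-close* if for every $t$ there are $s,s'\in[t-\tau,t+\tau]$ with
$$|v(t)-u(s)|\le\varepsilon,\qquad |u(t)-v(s')|\le\varepsilon .$$
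They are *Skorokhod $(\tau,\varepsilon)$-close* if some increasing homeomorphism $r$ of $\mathbb R$ satisfies $|r(t)-t|\le\tau$ and $|v(t)-u(r(t))|\le\varepsilon$ for all $t$.

A controller $K'$ is a *$(\tau,\varepsilon)$-implementation* of $K$ if $Ky$ and $K'y$ are $(\tau,\varepsilon)$-close for every signal $y$. *Skorokhod implementations* are defined in the same way.

The first notion is that of [1], [2], specialized to deterministic systems in ordinary time. The second is that of [3], and it implies the first.

### B. Feedback interconnection with a linear plant

Throughout, the plant is
$$\dot x=Ax+Bv,\qquad y=Cx,\qquad x(0)=x_0\in\mathbb R^n,\quad v(t)\in\mathbb R^m, \tag{1}$$
with $(A,B)$ controllable and $(C,A)$ observable. A *trajectory of $K'$* is a solution on $[0,\infty)$ with $v=K'y$.

Let $\alpha$ be the largest real part of an eigenvalue of $A$. Among the eigenvalues with real part $\alpha$, let $\lambda=\alpha+i\Omega$ have the largest imaginary part.

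**Definition 2 (Rate).** A controller $K$ *achieves rate $\gamma$ at precision $\tau$* if there is $c$ such that $|x(t)|\le ce^{\gamma t}$ for every trajectory with $|x_0|\le1$ of every $(\tau,0)$-implementation of $K$.

### C. Problem formulation

The zero controller achieves every rate above $\alpha$. We want to compute
$$\tau^*=\sup\{\tau:\ \text{some controller achieves a rate }\gamma<\alpha\text{ at precision }\tau\},$$
and the corresponding number $\tau_S^*$ for Skorokhod implementations. We also want to know whether the implemented loops conform to the nominal one, with the state $x$ taken as the output of the loop.

### D. Implementations as retimings

A *$\tau$-retiming* is a measurable $r:\mathbb R\to\mathbb R$ with $t-\tau\le r(t)\le t$.

Definition 1 allows outputs to be early as well as late. An interlock prevents a causal implementation from being early. Given $K$, let $\hat K$ agree with $K$ until the first time $T>0$ at which $y$ jumps by at least $1$, and hold the value $(Ky)(T-)$ from then on. The interlock never acts in the loop with (1).

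**Lemma 1.** *Suppose the outputs of $K$ are step functions. Let $K'$ be a $(\tau,\varepsilon)$-implementation of $\hat K$, let $y$ be continuous on $[0,\infty)$, and put $u=Ky$, $v=K'y$. Then $|v-u\circ r|\le\varepsilon$ for some $\tau$-retiming $r$. For a Skorokhod implementation, $r$ can be taken nondecreasing.*

*Proof.* Fix $T\ge0$, and choose $\delta>0$ with $u$ constant on $[T,T+\delta]$. Obtain $y_T$ by adding to $y$ a unit jump at time $T+\delta$. Then $\hat Ky_T=u(\min(\cdot,T))$, and $K'y_T=v$ up to time $T$.

Closeness at time $T$ gives $s\in[T-\tau,T]$ with $|v(T)-u(s)|\le\varepsilon$. Let $r(T)$ be the least such $s$. It is either $T-\tau$ or a jump time of $u$, and it depends measurably on $T$.

In the Skorokhod case, let $r_T$ be the minimum of $T$ and the homeomorphism supplied for $y_T$. For $t\le T$ we have $r_T(t)\ge t-\tau$ and $|v(t)-u(r_T(t))|\le\varepsilon$. The function $r(t)=\inf_{T\ge t}r_T(t)$ is nondecreasing and lies in $[t-\tau,t]$. The error bound passes to the infimum because $u$ is right-continuous.

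In both cases put $r(t)=t-\tau$ for $t<0$. ∎

## III. From Steerable Modes to Closed-Loop Rates

### A. Steerable signals

For $p\in\mathbb R^n$ put $\psi_p(t)=B^\top e^{-A^\top t}p$. Along (1),
$$\frac{d}{dt}\big(p\cdot e^{-At}x(t)\big)=\psi_p(t)\cdot v(t). \tag{2}$$

Let $\mathcal E_\sigma$ consist of the real parts of linear combinations of eigenvectors of $A^\top$ whose eigenvalues have real part $\sigma$. For nonzero $p\in\mathcal E_\sigma$, the coordinates of $e^{\sigma t}\psi_p(t)$ are trigonometric polynomials. By controllability they are not all zero.

**Definition 3 (Steerability).** For a continuous $\psi:\mathbb R\to\mathbb R^m$ and a compactly supported step function $u$ on $\mathbb R$, let
$$J_\tau(\psi,u)=\inf_r\int\psi(t)\cdot u(r(t))\,dt=\int\inf_{s\in[t-\tau,t]}\psi(t)\cdot u(s)\,dt, \tag{3}$$
where $r$ ranges over $\tau$-retimings. We call $\psi$ *$\tau$-steerable* if $J_\tau(\psi,u)>0$ for some $u$. We call it *monotonically $\tau$-steerable* if, for some $u$, the infimum over nondecreasing $\tau$-retimings is positive.

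So $\psi_p$ is steerable when some command moves the quantity in (2) in a known direction, however the command is retimed.

The last expression in (3) is continuous under uniform convergence of $u$ with supports in a fixed interval. Hence allowing all compactly supported right-continuous $u$ with left limits does not change $\tau$-steerability.

### B. From steerability to a controller

**Proposition 1.** *Suppose $\psi_p$ is $\tau$-steerable for every nonzero $p\in\mathcal E_\alpha$. Then there are a controller $K$, a number $\gamma<\alpha$ and a constant $c$ such that, for all $\varepsilon\ge0$, every trajectory of every $(\tau,\varepsilon)$-implementation of $K$ satisfies*
$$|x(t)|+|(Ky)(t)|\le ce^{\gamma t}|x_0|+c(1+e^{\gamma t})\varepsilon . \tag{4}$$
*The same holds with monotone steerability and Skorokhod implementations.*

*Proof.* In the Skorokhod case, read $J_\tau$ as the infimum over nondecreasing retimings.

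Choose coordinates $x=(\xi,\zeta)$ with $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ carries the eigenvalues of real part $\alpha$. Let $B_1$ be the corresponding block of $B$. Below, $p$ ranges over the $\xi$-space. For fixed $u$, the map $p\mapsto J_\tau(\psi_p,u)$ is an infimum of uniformly bounded linear functionals. It is therefore Lipschitz and positively homogeneous.

*Step 1: Jordan blocks.* Write $A_1^\top=S+N$, with $S$ semisimple, $N$ nilpotent and $SN=NS$. Then $\mathcal E_\alpha=\ker N$. The group $e^{(\alpha I-S)t}$ is bounded, so it tends to $I$ along some sequence $t_k\to\infty$.

Given $p\ne0$, let $d$ be the largest integer with $N^dp\neq0$. Then
$$t_k^{-d}e^{\alpha t_k}e^{-A_1^\top t_k}p\longrightarrow\tilde p:=(-N)^dp/d!\in\mathcal E_\alpha\setminus\{0\}.$$
If $J_\tau(\psi_{\tilde p},u)>0$, it follows that $J_\tau(\psi_p,u(\cdot-t_k))>0$ for large $k$. So every $p\ne0$ is steered by a command supported in $[0,\infty)$.

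*Step 2: finitely many commands.* By compactness of the unit sphere, finitely many such commands $u_1,\dots,u_\ell$ suffice. Put $h_i(p)=J_\tau(\psi_p,u_i)^+$, and scale the commands so that
$$\sum_ih_i(p)^2\ge|p|^2\quad\text{for all }p.$$
Choose $L$ such that all $u_i$ vanish outside $[0,L-\tau-1)$, and define
$$u^p=-\sum_ih_i(p)\,u_i .$$
For every admissible retiming $r$, the vector $\Delta=\int_0^Le^{-A_1t}B_1u^p(r(t))\,dt$ satisfies
$$p\cdot\Delta\le-|p|^2,\qquad|\Delta|\le c_0|p|, \tag{5}$$
with $c_0$ independent of $p$ and $r$.

*Step 3: a contracting norm.* The matrix $U=e^{(A_1-\alpha I)L}$ has all its eigenvalues on the unit circle. For $0<\rho<1$ let
$$W=\sum_{j\ge1}\rho^jU^{-j}(U^{-j})^\top,\qquad V(\xi)=\xi^\top(I+W)^{-1}\xi .$$
Since $UWU^\top=\rho(I+W)$, we have $V(Uz)=\rho\,z^\top W^{-1}z$.

No nonzero orbit of $(U^{-1})^\top$ tends to zero. Thus $q^\top Wq$ increases to infinity as $\rho\uparrow1$, for each unit vector $q$. By monotonicity and compactness the divergence is uniform. Fix $\rho$ with $c_0^2\|W^{-1}\|\le1$.

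Let $p=W^{-1}\xi$. Then $V(\xi)\ge2p\cdot\xi-p^\top(I+W)p=p\cdot\xi-|p|^2$. Together with (5), this gives
$$V(U(\xi+\Delta))=\rho\big(p\cdot\xi+2p\cdot\Delta+\Delta^\top W^{-1}\Delta\big)\le\rho\big(p\cdot\xi-|p|^2\big)\le\rho V(\xi). \tag{6}$$

*Step 4: the controller.* The controller works in cycles of length $L$, outputs zero in the first cycle, and carries the interlock.

At time $kL$, $k\ge1$, it forms a linear estimate $\hat\xi_k$ of $\xi(kL)$ from $y$ on $[kL-1,kL]$. By observability, the estimator can be chosen exact when $v=0$ on that interval. During the next cycle it outputs $u^p(t-kL)$ with $p=W^{-1}\hat\xi_k$.

By Lemma 1, $v$ is within $\varepsilon$ of a retiming of the command. In particular $|v|\le\varepsilon$ in the last time unit of each cycle, so $|\hat\xi_k-\xi(kL)|\le c\varepsilon$. Applying (6) to $\hat\xi_k$ gives
$$V(\xi((k+1)L))^{1/2}\le\sqrt\rho\,e^{\alpha L}\,V(\xi(kL))^{1/2}+c\varepsilon .$$
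Choose a nonzero $\gamma<\alpha$ that satisfies $e^{\gamma L}\ge\sqrt\rho\,e^{\alpha L}$ and exceeds the real parts of the eigenvalues of $A_2$. Iteration yields (4) for $\xi$ and for the command. Variation of constants then yields it for $\zeta$. ∎

### C. From an unsteerable mode to a failing implementation

**Proposition 2.** *Let $p\in\mathcal E_\sigma$ be nonzero, suppose $\psi_p$ is not $\tau$-steerable, and let $\tau'>\tau$.*

*(a) No controller achieves a rate $\gamma<\sigma$ at precision $\tau'$.*

*(b) If $\sigma=0$, then for every controller, every $x_0$ and every $\varepsilon>0$, the trajectories from $x_0$ of its $(\tau',\varepsilon)$-implementations have no common bound.*

*Proof.* Write $\psi=\psi_p$. Choose $\delta>0$ such that $\tau+2\delta\le\tau'$ and $\Gamma=\int_0^\delta e^{As}ds$ is invertible. Fix a controller $K$, an initial state $x_0$, a signal $w$ with $|w|\le\varepsilon$, and $\eta>0$. We construct a retiming $r$ together with the trajectory of
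$$K'y=(Ky)\circ r+w .$$

Put $r(t)=t-\delta$ for $t<0$, and proceed through the cells $Q_k=[k\delta,(k+1)\delta)$. At time $k\delta$, the command $u=Ky$ is already determined and bounded on $(-\infty,k\delta]$.

- On an initial piece of $Q_k$, let $r$ run affinely through $[(k-1)\delta,k\delta)$.
- On the rest of $Q_k$, let $r$ be a step function with values in $[(k-1)\delta-\tau,k\delta]$ that nearly minimizes $\psi(t)\cdot u(r(t))$.

Since $\psi$ is continuous, a short initial piece and fine steps ensure
$$\int_{Q_k}\psi\cdot(u\circ r)\,dt\le\int_{Q_k}\inf_{s\in[t-\tau,t]}\psi(t)\cdot u(s-\delta)\,dt+2^{-k-1}\eta .$$
The resulting $r$ is a *surjective* $\tau'$-retiming. With this $r$ fixed, $K'$ is causal and meets both requirements of closeness on every input. So it is a $(\tau',\varepsilon)$-implementation.

Cut off $u(\cdot-\delta)$ at time $T$. Since $\psi$ is not $\tau$-steerable, the last integral in (3) is nonpositive for the truncated command. Its part over $[T,T+\tau]$ is at most $ce^{-\sigma T}\sup_{[T-\tau',T]}|Bu|$ in absolute value. Integrating (2) therefore gives
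$$p\cdot e^{-AT}x(T)\le p\cdot x_0+\int_0^T\psi\cdot w\,dt+\eta+ce^{-\sigma T}\sup_{[T-\tau',T]}|Bu| . \tag{7}$$

A bound on $x$ that is common to all implementations also bounds $Bu$. Given $s\in Q_{k-1}$, change $r$ to equal $s$ after an arbitrarily short initial piece of $Q_k$, and to equal $t-\delta$ in later cells. This is again an implementation, and its trajectory $\tilde x$ satisfies
$$|\Gamma Bu(s)|\le|\tilde x((k+1)\delta)|+|e^{A\delta}\tilde x(k\delta)|+c\varepsilon$$
up to an arbitrarily small error.

For (a), suppose $K$ achieves $\gamma<\sigma$. Take $\varepsilon=0$, $w=0$, $x_0=-p/|p|$ and $\eta=|p|/2$. Both $|x(t)|$ and $|Bu(t)|$ are at most $ce^{\gamma t}$. Letting $T\to\infty$ in (7) gives $0\le-|p|/2$, a contradiction.

For (b), take $w=-\varepsilon\psi/\sup|\psi|$ on $[0,\infty)$. A common bound would make the left side and the last term of (7) bounded. But $\int_0^T\psi\cdot w\,dt\to-\infty$, because $|\psi|^2$ has positive mean. ∎

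## IV. Compositionality

### A. The threshold for single-input plants

For $\lambda=\alpha+i\Omega$ with $\Omega>0$, let $\theta(\lambda)$ be the unique $\theta\in(0,\pi/\Omega)$ such that
$$1-e^{-\lambda s}+e^{-\lambda\theta}=0\quad\text{for some }s\in(0,\theta). \tag{8}$$
Lemma 2 below shows that it is well defined and that $\theta(i\Omega)=2\pi/(3\Omega)$.

**Theorem 1.** *Let the controllable and observable plant (1) have one input. If $\Omega=0$, then $\tau^*=\tau_S^*=\infty$. If $\Omega>0$, then*
$$\tau^*=\theta(\lambda),\qquad\tau_S^*=\pi/\Omega .$$
*Moreover, if $\lambda'$ is any eigenvalue with positive imaginary part and $\tau>\theta(\lambda')$, no controller achieves a rate below $\operatorname{Re}\lambda'$ at precision $\tau$.*

Equation (8) has a direct meaning. A switch that closes at time $0$, reopens at $s$ and closes again at $\theta$ produces a signal that is $(\theta,0)$-close to a clean step. By (8), this bouncing step does not excite the mode $\lambda$.

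The proof has to establish two further facts. The same timing budget can cancel every command, and no combination of modes can be cancelled with a smaller one.

For a $C^1$ function $\Psi$ and an interval $I=[t_1,t_2]$, put
$$E(\Psi,I)=\Psi(t_2)-\int_I(\Psi')^+=\frac12\Big(\Psi(t_1)+\Psi(t_2)-\int_I|\Psi'|\Big).$$
The second form shows that $E$ is invariant under time reversal.

For $\Omega>0$, let $\Psi_0(t)=e^{-\alpha t}\cos\Omega t$ and $H=[-\pi/(2\Omega),\pi/(2\Omega)]$. Let $M$ be the maximum of $\Psi_0$ on $H$, attained at $t_*$.

**Lemma 2.** *The number $\theta=\theta(\lambda)$ is well defined, and it equals $2\pi/(3\Omega)$ when $\alpha=0$. Furthermore:*

*(i) If $t_1\le t_*\le t_2$ lie in $H$ and $\Psi_0(t_1)+\Psi_0(t_2)=M$, then $t_2-t_1\le\theta$.*

*(ii) If $0<\tau<\theta$, some interval $I\subset H$ of length $\tau$ has $E(\Psi_0,I)>0$.*

*Proof.* Rescale time so that $\Omega=1$. Multiplying (8) by $e^{\lambda\theta}$ and conjugating replaces $(\alpha,s)$ by $(-\alpha,\theta-s)$. By time reversal we may therefore assume $\alpha\ge0$.

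On $(t_*-\pi,t_*+\pi)$, the function $\Psi_0$ increases strictly up to $t_*$ and then decreases strictly. Within this interval it is positive exactly in the interior of $H$.

Let $\mu=-\alpha+i$. For $0<\tau<\pi$, write
$$1+e^{\mu\tau}=R(\tau)e^{\mu s},\qquad s=\arg(1+e^{\mu\tau})\in(0,\tau),\quad R(\tau)>0.$$
After conjugation, (8) says precisely that $R(\theta)=1$. We have $\Psi_0(t)+\Psi_0(t+\tau)=R(\tau)\Psi_0(t+s)$, and hence
$$R(\tau)M=\max\{\Psi_0(t)+\Psi_0(t+\tau):\ t\le t_*\le t+\tau\}, \tag{9}$$
with the maximum attained at $t=t_*-s$.

Shrinking the optimal interval increases the sum, so $R$ is strictly decreasing. It is continuous, with limits $2$ at $0$ and $1-e^{-\alpha\pi}<1$ at $\pi$. Thus $\theta$ exists and is unique. For $\alpha=0$ we have $R(\tau)=2\cos(\tau/2)$, which gives $\theta=2\pi/3$.

In (i) we have $0<t_2-t_1<\pi$, and (9) gives $R(t_2-t_1)\ge1$.

For (ii), take the optimal interval in (9). Its endpoint values are less than $M$ and sum to more than $M$. So both are positive, and $I\subset H$. Finally, $E(\Psi_0,I)=(R(\tau)-1)M>0$. ∎

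The next lemma shows that a pure tone at the top frequency is the worst case. It uses the Bernstein–Szegő inequality in the form of Duffin and Schaeffer [4]: if $g$ is a trigonometric polynomial with frequencies in $[-\Omega,\Omega]$ and $|g|\le1$, then $g'^2+\Omega^2g^2\le\Omega^2$ on $\mathbb R$.

**Lemma 3.** *Let $g$ be a trigonometric polynomial with frequencies in $[-\Omega,\Omega]$ and $g(0)=\sup|g|=1$. Let $\Psi=e^{-\alpha t}g$. Then $\Psi\ge\Psi_0$ on $H$, and $E(\Psi,I)\ge E(\Psi_0,I)$ for every interval $I=[t_1,t_2]\subset H$.*

*Proof.* Again take $\Omega=1$ and $\alpha\ge0$. By the quoted inequality, $\varphi=\arccos g$ is $1$-Lipschitz. So $0\le\varphi(t)\le|t|$, and $\Psi\ge\Psi_0$ on $H$. Almost everywhere,
$$\Psi'=e^{-\alpha t}(-\varphi'\sin\varphi-\alpha\cos\varphi)\le e^{-\alpha t}(\sin\varphi-\alpha\cos\varphi). \tag{10}$$
For $t\le0$ in $H$, the right side is at most $e^{-\alpha t}(\sin|t|-\alpha\cos t)=\Psi_0'(t)$. This proves the claim when $t_2\le0$.

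When $t_2>0$, it remains to show that
$$\int_0^{t_2}(\Psi')^+\le\Psi(t_2)-\Psi_0(t_2). \tag{11}$$
On $[0,t_2]$ define
$$\chi(t)=\varphi(t)+t_2-t,\qquad D(t)=e^{-\alpha t_2}\cos\chi(t).$$
Then $\varphi\le\chi\le\pi/2$, $D(0)=\Psi_0(t_2)$ and $D(t_2)=\Psi(t_2)$. Also
$$D'=(1-\varphi')e^{-\alpha t_2}\sin\chi\ge0 .$$

The function $z\mapsto e^{-\alpha z}(\sin z-\alpha\cos z)$ has derivative $(1+\alpha^2)e^{-\alpha z}\cos z$, so it increases on $[0,\pi/2]$. At almost every point with $\Psi'>0$ we have $\varphi'<0$. At such a point, (10) and $\chi-\varphi=t_2-t$ give
$$\Psi'\le e^{-\alpha t_2}(\sin\chi-\alpha\cos\chi)\le e^{-\alpha t_2}\sin\chi\le D' .$$
Hence $(\Psi')^+\le D'$ almost everywhere, and (11) follows by integration. ∎

**Lemma 4.** *Let $\psi=e^{-\alpha t}f$, where $f\ne0$ is a trigonometric polynomial with frequencies in $[-\Omega,\Omega]$. If $\Omega=0$, then $\psi$ is $\tau$-steerable for all $\tau$. If $\Omega>0$, it is $\tau$-steerable for $\tau<\theta(\lambda)$, and monotonically $\tau$-steerable for $\tau<\pi/\Omega$.*

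*Proof.* We use pulses $u=\pm1_{[a,b)}$ with $b>a+\tau$. The choice of sign lets us replace $\psi$ by $-\psi$.

If $\Omega=0$, then $\psi$ has constant sign, and any pulse of that sign works. If $\alpha=0$ and $f$ has mean $\bar f\ne0$, every retiming of $1_{[a,b)}$ has effect $\bar f(b-a)+O(1)$, so a long pulse works.

In the remaining cases $\psi=-\Psi'$, where $\Psi=e^{-\alpha t}g$ and $g\neq0$ is a trigonometric polynomial with frequencies in $[-\Omega,\Omega]$. Let $I_a=[a,a+\tau]$ and $I_b=[b,b+\tau]$. A retiming of $1_{[a,b)}$ takes values in $\{0,1\}$ on these two intervals, equals $1$ between them, and equals $0$ elsewhere. Therefore
$$J_\tau(\psi,1_{[a,b)})=E(\Psi,I_a)+E(-\Psi,I_b). \tag{12}$$
A nondecreasing retiming has effect $\Psi(a')-\Psi(b')$ with $a'\in I_a$ and $b'\in I_b$. So in the monotone case the right side of (12) is a lower bound, provided $E(\Psi,I)$ is read as $\min_I\Psi$.

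We claim that if $\sup g=\sup|g|$, then intervals $I$ of length $\tau$ with $E(\Psi,I)>0$ occur arbitrarily far to the right. Normalize this supremum to $1$. By almost periodicity there are $t_k\to\infty$ with $g(t_k)\to1$. Along a subsequence, the coefficients of $g(t_k+\cdot)$ converge to those of some $\tilde g$ with $\tilde g(0)=\sup|\tilde g|=1$.

Lemmas 2(ii) and 3 give an interval $I$ with $E(e^{-\alpha t}\tilde g,I)>0$. In the monotone case, any interval of length $\tau$ in the interior of $H$ will do. By continuity, $I+t_k$ works for $\Psi$ when $k$ is large. This proves the claim.

We now make (12) positive.

- If $\alpha>0$, choose the sign so that the claim applies to $\Psi$. Fix $a$ with $E(\Psi,I_a)>0$, and let $b\to\infty$. The second term tends to zero.
- If $\alpha<0$, choose the sign so that the claim applies to $-\Psi$. Fix $b$ with $E(-\Psi,I_b)>0$, and let $a\to-\infty$. The first term tends to zero.
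- If $\alpha=0$, choose the constant of integration so that $\sup g=-\inf g$. The claim applies to both $\Psi$ and $-\Psi$, so both terms can be made positive. ∎

*Proof of Theorem 1.* Lemma 4 and Proposition 1 settle the case $\Omega=0$. For $\Omega>0$ they give $\tau^*\ge\theta(\lambda)$ and $\tau^*_S\ge\pi/\Omega$.

For the upper bounds, let $q$ be an eigenvector of $A^\top$ for $\lambda$. Controllability gives $B^\top q\ne0$, so we can scale $q$ to have $B^\top q=\lambda$. Then $p=\operatorname{Re}q\in\mathcal E_\alpha$ satisfies $\psi_p=-\Psi_0'$.

*Upper bound on $\tau^*$.* On the rising part of $H$, let $r(t)=t$. On the falling part, let $r(t)$ be the point of the rising part with
$$\Psi_0(r(t))=M-\Psi_0(t).$$
Thus the commands issued during the rising part are replayed during the falling part. By Lemma 2(i), $0\le t-r(t)\le\theta$.

Let $l:[0,M]\to H$ invert $\Psi_0$ on the rising part. For every step function $u$,
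$$\int_H\Psi_0'(t)\,u(r(t))\,dt=\int_0^Mu(l(z))\,dz-\int_0^Mu(l(M-z))\,dz=0 .$$
Translation by $\pi/\Omega$ multiplies $\Psi_0$ by a constant, so the construction repeats on all of $\mathbb R$. Hence $\psi_p$ is not $\theta$-steerable, and Proposition 2(a) gives $\tau^*\le\theta(\lambda)$.

This argument did not use that $\lambda$ is rightmost. Applied to $\lambda'$, it proves the last assertion of the theorem.

*Upper bound on $\tau_S^*$.* Let $t_k=(k-\frac12)\pi/\Omega$. These are zeros of $\Psi_0$, so $\psi_p$ integrates to zero on each $[t_k,t_{k+1}]$. Fix $K$, $x_0$, $w$ and $\eta$ as in Proposition 2. Put $r(t)=t-\pi/\Omega$ for $t\le t_1$, so that $u\circ r=0$ there.

For $k\ge1$, let $r$ on $[t_k,t_{k+1}]$ be piecewise affine through the points
$$(t_k,t_{k-1}),\qquad(t_k+\delta_k,t_k-\delta_k),\qquad(t_{k+1},t_k).$$
Only commands issued by time $t_k$ are used. As $\delta_k\to0$, $u\circ r$ tends to the constant $u(t_k-)$ in $L^1[t_k,t_{k+1}]$. Choose $\delta_k\in(0,\pi/(2\Omega))$ so that the integral of $\psi_p\,(u\circ r)$ over this interval is at most $2^{-k}\eta$.

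Then $r$ is an increasing homeomorphism with $0\le t-r(t)\le\pi/\Omega$. So $K'y=(Ky)\circ r+w$ is a Skorokhod $(\pi/\Omega,\varepsilon)$-implementation. At the times $T=t_k$, inequality (7) holds without its last term. Both conclusions of Proposition 2 follow as before, now for Skorokhod implementations at precision $\pi/\Omega$. ∎

### B. Several inputs

Let $\kappa(\psi)$ be the supremum of the $\tau$ for which $\psi$ is $\tau$-steerable.

**Theorem 2.** *For the plant (1) with any number of inputs,*
$$\tau^*=\inf\{\kappa(\psi_p):\ p\in\mathcal E_\alpha,\ p\ne0\}.$$
*This is infinite if $\Omega=0$. Otherwise $\theta(\lambda)\le\tau^*\le\pi/\Omega$.*

*Suppose further that $\Omega>0$ and that $\lambda,\bar\lambda$ are simple and are the only rightmost eigenvalues. Let $q$ be an eigenvector of $A^\top$ for $\lambda$. Then $\tau^*=\pi/\Omega$ if $\operatorname{Re}B^\top q$ and $\operatorname{Im}B^\top q$ are linearly independent, and $\tau^*=\theta(\lambda)$ otherwise.*

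*Proof.* The formula combines Propositions 1 and 2(a). Applying Lemma 4 to one nonzero coordinate of $\psi_p$ gives the lower bound and the case $\Omega=0$.

Let $p\neq0$ be the real part of an eigenvector for $\lambda$. Then $\psi_p(t+\pi/\Omega)=-e^{-\alpha\pi/\Omega}\psi_p(t)$. The constant delays $0$ and $\pi/\Omega$ therefore cannot both give a command a positive effect. Hence $\tau^*\le\pi/\Omega$.

Under the further assumption, the relevant signals are $\psi=\operatorname{Re}(ze^{-\lambda t}B^\top q)$ with $z\in\mathbb C\setminus\{0\}$. If the two vectors are dependent, one such $\psi$ equals $-\Psi_0'$ times a fixed real vector. The replay retiming then shows $\kappa(\psi)\le\theta(\lambda)$.

If they are independent, let $\tau<\pi/\Omega$. For each $s$ we can solve $zB^\top q\cdot u(s)=e^{i\Omega(s+\tau/2)}$ for a real vector $u(s)$, continuously in $s$. Then
$$\psi(t)\cdot u(s)=e^{-\alpha t}\cos\Omega(t-s-\tau/2)>0\qquad\text{for }0\le t-s\le\tau .$$
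Set $u=0$ outside $[0,\tau+1)$. The last integrand in (3) is nonnegative everywhere and positive on $[\tau,\tau+1)$. So $\psi$ is $\tau$-steerable. ∎

### C. Conformance of the closed loops

We can now return to the question of [1].

**Theorem 3.** *Consider the plant (1).*

*(a) Let $\alpha\le0$ and $\tau<\tau^*$. There are a controller $K$, whose nominal trajectories decay exponentially, and constants $c,\beta>0$ with the following property. Let $\tau'\le\tau$, $\varepsilon\le1$ and $|x_0|\le1$. Every trajectory $\tilde x$ from $x_0$ of a $(\tau',\varepsilon)$-implementation of $K$ satisfies*
$$\sup_{t\ge0}|\tilde x(t)-x(t)|\le c(\tau'+\varepsilon)^\beta,$$
*where $x$ is the nominal trajectory from $x_0$.*

*(b) Let $\alpha=0$, $\tau>\tau^*$ and $\varepsilon>0$. Let $K$ be any controller with a bounded trajectory $x$. There is no finite precision with which all trajectories from $x(0)$ of its $(\tau,\varepsilon)$-implementations are close to $x$.*

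*For single-input plants, both statements also hold for Skorokhod implementations, with $\tau_S^*$ in place of $\tau^*$.*

*Proof.* (a) By Theorem 2, Proposition 1 applies. Take its controller, for which $\gamma<0$. By (4), states and commands are uniformly bounded.

The command has a bounded number of jumps per cycle. By Lemma 1, the applied input therefore differs from the command by at most $c(\tau'+\varepsilon)$ in $L^1$ on each cycle. The command is a Lipschitz function of the state estimate, because the $h_i$ are Lipschitz.

So $d_k=|\tilde x(kL)-x(kL)|$ satisfies $d_0=0$ and $d_{k+1}\le cd_k+c(\tau'+\varepsilon)$, and the same bound holds within the cycle. Combining this with (4), we get for some $\nu>0$
$$|\tilde x(t)-x(t)|\le c\min\{(\tau'+\varepsilon)e^{\nu t},\ e^{\gamma t}+\varepsilon\}.$$
The claim follows with $\beta=|\gamma|/(\nu+|\gamma|)$.

(b) Closeness to a bounded signal with a common finite precision would give a common bound. Theorem 2 and Proposition 2(b) exclude this.

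For the Skorokhod statements, use Lemma 4 in (a), and the last part of the proof of Theorem 1 in (b). ∎

### D. Replacing the plant

The question in [1] also allows the plant to be the replaced component. In that case there is no threshold. A conformant output must reproduce the heights of peaks, and the controller can create peaks at known times.

**Theorem 4.** *For the plant (1), any $\tau,\varepsilon\ge0$ and any $\gamma<0$, there is a controller $K$ with the following property. If $|x_0|\le1$ and $v=K\tilde y$, where $\tilde y$ is $(\tau,\varepsilon)$-close to the resulting output $y$, then $|x(t)|\le c(e^{\gamma t}+\varepsilon)$. The constant $c$ does not depend on $\varepsilon$.*

*Proof.* By observability and analyticity, we can choose rows $C_1,\dots,C_n$ of $C$, repetitions allowed, and times $t_1\ge2\tau+1$, $t_{i+1}>t_i+2\tau+2$, such that the rows $C_ie^{At_i}$ are independent. Use cycles of length $L=t_n+2\tau+2$. Let $\Lambda$ bound $|C_ie^{At}|$ and $|C_iAe^{At}|$ on $[0,L]$.

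Suppose a bound $|x(0)|\le R$ is known at the start of a cycle, and fix $b\in(0,1]$. By controllability, there is an input supported in $[t_i-b,t_i+b]$ whose forced state response vanishes outside that interval, and whose forced response in $C_ix$ has maximum $2\Lambda R$. Apply these $n$ inputs.

The maxima of $C_ix$ over $|t-t_i|\le1$ and over $|t-t_i|\le1+2\tau$ are both within $\Lambda Rb$ of
$$2\Lambda R+C_ie^{At_i}x(0).$$
By the two requirements of closeness, the supremum of the corresponding coordinate of $\tilde y$ over $|t-t_i|\le1+\tau$ lies between these maxima, up to $\varepsilon$.

By time $L-1$, the controller therefore knows $x(0)$ within $c(bR+\varepsilon)$. In the last time unit it steers the estimated state to zero. This leaves $|x(L)|\le c_1(bR+\varepsilon)$, with $c_1$ independent of $b$.

Choose $b$ with $c_1b\le e^{\gamma L}$, and repeat with the new bound $e^{\gamma L}R+c_1\varepsilon$, starting from $R=1$. Within each cycle $|x|\le c(R+\varepsilon)$, and the result follows. ∎

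## V. Related Works

The closest work is [1], which poses the composition problem and gives sufficient conditions for general metric transition systems. Our class of plants is narrower, but the conditions are exact and range over all causal controllers and implementations. Composition of reachset-conformant models is studied in [5]. That relation concerns inclusion of reachable sets rather than closeness under retiming.

Proposition 1 is proved for all retimings, and our counterexamples use only retimings. Theorem 1 therefore also gives exact thresholds for an unknown time-varying input delay in $[0,\tau]$, with or without preservation of order.

For constant unknown delays, Middleton and Miller [6] bound the margin achievable by linear time-invariant controllers. Their bound for poles $\pm i\Omega$ is a full period. Lower bounds for that class of controllers appear in [7], [8]. Time-varying controllers can tolerate arbitrarily large constant delays [9]. Low-gain feedback is known to tolerate long delays when all non-stable poles are at the origin [10], which anticipates our case $\alpha=\Omega=0$.

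For time-varying delays and sampling jitter, sufficient conditions are given in [11], [12], [13]. The criterion of [11] requires $\tau|\omega T(i\omega)|<1$, where $T$ is the complementary sensitivity. At a plant pole $i\Omega$ we have $T(i\Omega)=1$. So that criterion cannot certify more than $1/\Omega$, against the exact $2\pi/(3\Omega)$ for single-input plants with $\alpha=0$.

Several ingredients are classical. The obstruction at $\pi/\Omega$ is pathological sampling [14]. The matrix $W$ adapts the parametric Lyapunov approach to low-gain design [15]. The replay retiming is the monotone rearrangement of one-dimensional optimal transport.

Both threshold values are familiar from input shaping: $\pi/\Omega$ is the length of Smith's Posicast shaper [16], and (8) defines the unity-magnitude shaper [17]. There, the designer chooses a filter that leaves one mode unexcited. What is shown here is that these lengths are the exact limits of arbitrary feedback, for single-input plants of any order.

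## VI. Conclusions

For a controllable and observable single-input linear plant, one eigenvalue determines the timing precision beyond which conformance of the controller can no longer guarantee any improvement in exponential rate. When that eigenvalue is imaginary and nonzero, a conformance test on a suitably designed controller certifies the closed loop below one third of the period. Above that value it certifies no design with a bounded nominal loop, for any $\varepsilon>0$. Requiring the implementation to preserve order raises the limit to one half of the period.

We have not determined the best rate below the threshold, and hence not the exact stabilization margin of exponentially unstable plants. The order-preserving threshold for several inputs is also left open.

## References

[1] H. Abbas and G. Fainekos. Towards composition of conformant systems. arXiv:1511.05273, 2015.

[2] H. Abbas, H. Mittelmann, and G. Fainekos. Formal property verification in a conformance testing framework. In *MEMOCODE*, 2014.

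[3] J. V. Deshmukh, R. Majumdar, and V. S. Prabhu. Quantifying conformance using the Skorokhod metric. In *CAV*, 2015. arXiv:1505.05832.

[4] R. J. Duffin and A. C. Schaeffer. Some inequalities concerning functions of exponential type. *Bull. Amer. Math. Soc.*, 43:554–556, 1937.

[5] L. Lützow, F. P. Urbano, T. Düser, and M. Althoff. Compositional reachset-conformant modeling for managing uncertainty in the development of cyber-physical systems. arXiv:2611.32913, 2026.

[6] R. H. Middleton and D. E. Miller. On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Automat. Control*, 52(7):1194–1207, 2007.

[7] T. Qi, J. Zhu, and J. Chen. Fundamental limits on uncertain delays: when is a delay system stabilizable by LTI controllers? *IEEE Trans. Automat. Control*, 62(3):1314–1328, 2017.

[8] A. Ringh, J. Karlsson, and A. Lindquist. Lower bounds on the maximum delay margin by analytic interpolation. In *CDC*, 2018. arXiv:1803.09487.

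[9] D. E. Miller and D. E. Davison. Stabilization in the presence of an uncertain arbitrarily large delay. *IEEE Trans. Automat. Control*, 50(8), 2005.

[10] Z. Lin and H. Fang. On asymptotic stabilizability of linear systems with delayed input. *IEEE Trans. Automat. Control*, 52(6), 2007.

[11] C.-Y. Kao and B. Lincoln. Simple stability criteria for systems with time-varying delays. *Automatica*, 40(8), 2004.

[12] I. Karafyllis and M. Krstic. Delay-robustness of linear predictor feedback without restriction on delay rate. arXiv:1207.4552, 2012.

[13] D. Schwarzmann and J. Lunze. Robust control design for LTI systems with sampling-time jitter. arXiv:2611.17046, 2026.

[14] R. E. Kalman, Y. C. Ho, and K. S. Narendra. Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1, 1963.

[15] B. Zhou, Z. Lin, and G.-R. Duan. A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems. *Automatica*, 45(1), 2009.

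[16] O. J. M. Smith. Posicast control of damped oscillatory systems. *Proc. IRE*, 45(9), 1957.

[17] W. E. Singhose, W. P. Seering, and N. C. Singer. Time-optimal negative input shapers. *J. Dynamic Systems, Measurement, and Control*, 119(2), 1997.
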